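\documentclass[12pt]{article}
\usepackage{latexsym, amsfonts, amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\convd{\stackrel{\cal D}{\rightarrow}}
\def\ex{{\rm E}}
\def\pr{{\rm P}}
\def\var{\mathop{\rm Var}\nolimits}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}

\begin{document}

\title{Lower Bounds and Moment Conditions in\\
Uniform Deconvolution with Several Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By combining two kernel estimators in the uniform deconvolution model, Van Es obtained the variance factor $F(1-F)$ and, under a moment condition, a mean integrated squared error of order $n^{-4/7}$. We study how far these results can be improved if the width of the error is observed and has a known distribution, bounded away from zero and infinity. The density is assumed to be bounded, continuous and positive on an interval, and zero elsewhere. The smallest variance factor compatible with the usual kernel bias is the effective resistance of a network. Its integral gives a lower bound for the local minimax risk over second order Sobolev neighborhoods, and this bound is exact under a tail condition. With one width, a first moment is necessary and sufficient for the rate $n^{-4/7}$. With two widths and monotone tails, a logarithmic moment is necessary. It is sufficient for almost every ratio of the widths but, if the first moment is infinite, only for a meagre set of ratios. For almost every choice of three widths no moment is needed.
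\end{abstract}

\section{Introduction}

Suppose that we observe i.i.d.\ pairs $(A_1,X_1),\ldots,(A_n,X_n)$ with $X_i=Y_i+A_iZ_i$. Here $A_i$, $Y_i$ and $Z_i$ are independent, $Z_i$ is Uniform$[0,1)$, and the {\em width} $A_i$ has a known distribution $\mu$. We want to estimate the density $f$ or the distribution function $F$ of the $Y_i$. Given $A_i=a$, the density of $X_i$ is
\begin{equation}\label{model}
g_a(s)=\frac{F(s)-F(s-a)}{a}.
\end{equation}
If all widths equal one, this is the ordinary {\em uniform deconvolution} problem.

\bigskip

For {\em one width}, (\ref{model}) can be inverted by summing $g_1$ over integer shifts to the left or to the right. Van Es (2011) substitutes a kernel estimator, with kernel $w$ and bandwidth $h$, in both sums, and weights the results by estimates of $1-F(x)$ and $F(x)$. The asymptotic variance of his density estimator is
\begin{equation}\label{vanes}
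\frac{1}{nh^3}\,F(x)(1-F(x))\int w'(u)^2du,
\end{equation}
as for the smoothed maximum likelihood estimator of Groeneboom and Jongbloed (2003). His expansion of the mean integrated squared error, which gives the rate $n^{-4/7}$, requires (\ref{vanes}) to be integrable, that is $\ex|Y|<\infty$. Feuerverger, Kim and Sun (2008) reach the standard rates under a second moment. Belomestny and Goldenshluger (2021) show that a bounded moment of order larger than one suffices, and that one of order smaller than one does not.

\bigskip

{\em Varying widths} occur in the estimation of incubation times. For smooth $\mu$, Groeneboom (2024) finds that the limit law of the maximum likelihood estimator of $F(x)$ is governed by the reciprocal of
\begin{equation}\label{cdef}
c(x)=\int\Big(\frac{1}{F(x)-F(x-a)}+\frac{1}{F(x+a)-F(x)}\Big)\frac{\mu(da)}{a}.
\end{equation}
The variance of the smoothed estimator is given there through an integral equation. Groeneboom and Jongbloed (2025) point out that, for unit widths, $1/c$ is in general not equal to $F(1-F)$. Their simulations favor the latter.

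\bigskip

{\em Fourier methods} for heteroscedastic errors are studied by Delaigle and Meister (2008). They assume that one of the characteristic functions has no zeros, which excludes (\ref{model}). The idea that averages over intervals of incommensurable lengths complement each other is well known, see Casey and Walnut (1994). In the periodic white noise model, Diophantine properties of the widths determine the rates, see Johnstone and Raimondo (2004) for one width and De Canditiis and Pensky (2006) for several. In that model the noise does not depend on the signal and there are no tails, so neither (\ref{vanes}) nor the moment condition has a counterpart.

\bigskip

Our purpose is to find the limits of the method of combination. With several widths there is an inversion formula for every path from $x$ to infinity whose steps are available widths. We average these formulas over the paths of a random walk. The resulting variance factor $R(x)$ is an effective resistance. It equals $F(1-F)$ for unit widths and $1/c$ for continuous $\mu$. No estimator with the same expectation has a smaller asymptotic variance (Theorem \ref{thm:point}). Moreover $\int R$ gives a local minimax lower bound for the mean integrated squared error of arbitrary estimators, which is exact under a tail condition (Theorem \ref{thm:mise}).

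The main consequence concerns the moment condition (Theorems \ref{thm:two} and \ref{thm:three}). One width, two incommensurable widths and three rationally independent widths give networks on $\Z$, $\Z^2$ and $\Z^3$. The resistance of these lattices up to distance $k$ is of order $k$, $\log k$ and $1$. Correspondingly, for almost all widths and for densities with monotone tails, the rate $n^{-4/7}$ requires exactly a first moment, a logarithmic moment, and no moment. The words ``almost all'' cannot be replaced by ``all incommensurable''.

Variances have been identified with resistances before, for instance for block designs by Tjur (1991). The network arguments that we use are classical, see Lyons and Peres (2016).

\section{Uniform deconvolution with several widths}

The following two conditions are assumed throughout.

\medskip

\noindent{\bf Condition $A$}

{\em The distribution $\mu$ is concentrated on $[a_0,a_1]$, where $0<a_0\le a_1<\infty$.}

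\medskip

\noindent{\bf Condition $F$}

{\em The density $f$ is bounded. It is continuous and positive on the interval $I=\{x:0<F(x)<1\}$ and zero elsewhere.}

\medskip

\noindent We write $\tilde F$ and $\tilde f$ for another distribution of $Y$, which need not satisfy Condition $F$. The norm and inner product of $L^2(\R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $w_h=w(\cdot/h)/h$.

\subsection{Inversion formulas}

Define a symmetric measure $m$ by $\int\varphi\,dm=\int(\varphi(a)+\varphi(-a))a^{-1}\mu(da)$. For a nondecreasing function $G$ put
$$
c_G(y)=\int\frac{m(db)}{|G(y+b)-G(y)|},\qquad
P_Gu(y)=\frac{1}{c_G(y)}\int\frac{u(y+b)\,m(db)}{|G(y+b)-G(y)|}.
$$
The transition operator $P_G$ is symmetric with respect to $c_G(y)dy$. On $I$ the function $c=c_F$ is finite and continuous, and it equals (\ref{cdef}). Let $W_0,W_1,\ldots$ be the Markov chain with transition operator $P=P_F$, stopped when it leaves $I$. Along each path from $x$ we have
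$$
F(x)=\sum_{j=0}^{N-1}\big(F(W_j)-F(W_{j+1})\big)+F(W_N),
$$
and by (\ref{model}) each nonzero term of the sum is a known multiple of a value of some $g_a$. Since $m$ is symmetric, $F(W_j)$ is a martingale. Its limit is 0 or 1, because the steps have length at least $a_0$. So the walk escapes to the left with probability $1-F(x)$ and to the right with probability $F(x)$. These are the weights of Van Es.

To turn this into an estimator, let $k$ be bounded with compact support and let $H$ be a distribution function, a guess of $F$. Van Es's combination, with the weights moved inside the sum, is
$$
V_H[k](a,s)=\int kH+a\sum_{j\in\Z}k(s+ja)\big(1_{\{j\ge0\}}-H(s+ja)\big).
$$
We use it only for the end point $W_N$. With the strictly increasing function $G(y)=H(y)+y/N^2$ define
$$
u=\sum_{j=0}^{N-1}P_G^j(k/c_G),\qquad k_N=c_GP_G^N(k/c_G),
$$
\begin{equation}\label{Udef}
U_{H,N}[k](a,s)=\frac{u(s)-u(s-a)}{G(s)-G(s-a)}+V_H[k_N](a,s).
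\end{equation}
The function $u$ is a truncated Neumann series for the integral equation of Groeneboom (2024). Below, $V_H[k]$ and $U_{H,N}[k]$ are evaluated at an observation $(A,X)$.

\begin{lem}\label{lem:inv}
For every $\tilde F$, both $V_H[k]$ and $U_{H,N}[k]$ have expectation $\int k\tilde F$. If $k$ vanishes outside an interval shorter than $a_0$, then
\begin{equation}\label{Vvar}
\var_{\tilde F}V_H[k]\le \ex A\int k^2\big(\tilde F(1-H)^2+(1-\tilde F)H^2\big).
\end{equation}
\end{lem}

\noindent{\bf Proof}

The sums of $a\tilde g_a(y-ja)$ over $j\ge0$ and over $j<0$ are $\tilde F(y)$ and $1-\tilde F(y)$. This gives the expectation of $V_H[k]$. For short support the sum in $V_H[k]$ has at most one nonzero term, and the right hand side of (\ref{Vvar}) is its second moment. Let $\psi(a,s)$ be the first term of (\ref{Udef}). A change of variable shows that its expectation is
$$
\int\tilde F(y)\int\big(\psi(a,y)-\psi(a,y+a)\big)\frac{\mu(da)}{a}\,dy
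=\int\tilde Fc_G(u-P_Gu)=\int\tilde F(k-k_N).
$$
\hfill$\Box$

\subsection{Estimation of the density and the distribution function}

For $x\in I$ define
\begin{equation}\label{Rdef}
R(x)=\frac{1}{c(x)}\sum_{j=0}^\infty\pr_x(W_j=x).
\end{equation}
For a function $\phi$ that vanishes outside a finite subset of $I$ put, with $0/0=0$,
$$
{\cal E}_a(\phi)=\sum_{s\in\R}\frac{(\phi(s)-\phi(s-a))^2}{F(s)-F(s-a)},\qquad
{\cal E}(\phi)=\int{\cal E}_a(\phi)\,\frac{\mu(da)}{a}.
$$

\begin{lem}\label{lem:R}
For $x\in I$ we have $1/R(x)=\inf\{{\cal E}(\phi):\phi(x)=1\}$, and
\begin{equation}\label{Rbounds}
\frac1{c(x)}\le R(x)\le\frac{F(x)(1-F(x))}{\ex(1/A)}.
\end{equation}
Equality holds on the left if $\mu$ has no atoms, and on the right if $\mu$ is degenerate. If $I=\R$ and $\mu$ is not degenerate, then the right inequality is strict.
\end{lem}

Thus $R(x)$ is the effective resistance from $x$ to infinity in the following network. Each atom $a$ of $\mu$ joins $s-a$ to $s$ by the resistance $a(F(s)-F(s-a))/\mu\{a\}$, and the continuous part of $\mu$ joins each point directly to infinity. For unit widths this leaves two resistances $F(x)$ and $1-F(x)$ in parallel. The right hand side of (\ref{Rbounds}) results from applying Van Es's combination to each observation and averaging with weights proportional to $1/A_i$.

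\begin{thm}\label{thm:point}
Assume Conditions $A$ and $F$. Let $x\in I$, let $w$ be a continuously differentiable symmetric density with support $[-1,1]$, and let $h\to0$ and $nh\to\infty$. There are estimators $f_{nh}(x)$ and $F_{nh}(x)$, constructed without knowledge of $f$, that have expectations $w_h*\tilde f(x)$ and $w_h*\tilde F(x)$ under every $\tilde f$ and that satisfy, under $f$,
\begin{align*}
\sqrt{nh^3}\,\big(f_{nh}(x)-\ex f_{nh}(x)\big)&\convd N\big(0,R(x)\|w'\|^2\big),\\
\sqrt{nh}\,\big(F_{nh}(x)-\ex F_{nh}(x)\big)&\convd N\big(0,R(x)\|w\|^2\big).
\end{align*}
Any estimators with these expectations satisfy
$$
\liminf nh^3\var f_{nh}(x)\ge R(x)\|w'\|^2,\qquad
\liminf nh\var F_{nh}(x)\ge R(x)\|w\|^2.
$$
\end{thm}

\begin{rem}
The two constants compared by Groeneboom and Jongbloed (2025) are the two ends of (\ref{Rbounds}). For unit widths their ratio is the expected number of visits of the walk to its starting point. We do not prove their conjecture on the maximum likelihood estimator.
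\end{rem}

\subsection{Mean integrated squared error}

We now allow arbitrary estimators. Fix $L>0$ and a sequence $\delta_n\to0$ with $n^{-1/7}\le\delta_n\le1$. Let ${\cal S}_n$ be the set of densities $\tilde f$ with
$$
|\tilde f-f|\le\delta_nf\quad\mbox{and}\quad\|(\tilde f-f)''\|\le L,
$$
where the derivative is a weak one. The local minimax risk at $f$ is
$$
{\cal R}_n=\inf_{\hat f_n}\ \sup_{\tilde f\in{\cal S}_n}\ex_{\tilde f}\|\hat f_n-\tilde f\|^2.
$$
The lower bound below needs no further assumption. For the upper bound we compare the tails of $f$ with
$$
\ell(u)=\Big(\int|1-e^{2\pi iub}|^2\mu(db)\Big)^{-1/2}\in[1/2,\infty].
$$
This number is large if all widths are close to multiples of $1/u$.

\medskip

\noindent{\bf Condition $T$}

{\em There is a set $\cal A$ with $\mu({\cal A})>0$ such that $\tau(M)\to0$ as $M\to\infty$, where}
$$
\tau(M)=\limsup_{T\to\infty}\frac1T\sum_{l=1}^T\int_{\cal A}\ex_f\min\big\{(|Y|-M)_+,\ \ell(l/a)\big\}\,\mu(da).
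$$

\noindent Clearly this holds for every $\mu$ if $\ex|Y|<\infty$.

\begin{thm}\label{thm:mise}
Assume Conditions $A$ and $F$, and let $\rho=\int_IR(x)dx\in(0,\infty]$. Then
\begin{equation}\label{pinsker}
\liminf_{n\to\infty}n^{4/7}{\cal R}_n\ge\frac73\,L^{6/7}\Big(\frac{2\rho}{35\pi}\Big)^{4/7}.
\end{equation}
If Condition $T$ holds as well, then $\rho<\infty$ and $n^{4/7}{\cal R}_n$ converges to the right hand side. In that case there is also an estimator, depending only on the data, $\mu$ and $\cal A$, whose mean integrated squared error is $O(n^{-4/7})$ uniformly over all densities $\tilde f$ with $\|\tilde f''\|\le L$ and $\pr_{\tilde f}(|Y|>t)\le2\pr_f(|Y|>t)$ for all $t$.
\end{thm}

The constant is of the type found by Pinsker (1980), and the local formulation follows Golubev (1991). The estimator with which we attain the exact constant uses the center $f$ of the neighborhood. The estimator in the last statement does not.

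\subsection{The moment condition}

For unit widths $\rho=\int F(1-F)$. So ${\cal R}_n=O(n^{-4/7})$ if and only if $\ex|Y|<\infty$, and no estimator can dispense with the condition of Van Es. A second width changes this.

Let $\|u\|_\Z$ be the distance from $u$ to the nearest integer. A number $\alpha$ is {\em badly approximable} if $\inf_{q\ge1}q\|q\alpha\|_\Z>0$. A set is {\em meagre} if it is a countable union of nowhere dense sets.

\begin{thm}\label{thm:two}
Let $f$ satisfy Condition $F$ and be monotone near $-\infty$ and near $+\infty$. Fix $0<\lambda<1$, and let $\mu$ give mass $\lambda$ to $1$ and mass $1-\lambda$ to $\alpha$. Let $\cal G$ be the set of $\alpha>1$ for which ${\cal R}_n=O(n^{-4/7})$.
\begin{enumerate}
\item[(i)] If $\ex|Y|<\infty$, then ${\cal G}=(1,\infty)$.
\item[(ii)] If $\ex|Y|=\infty$ and $\ex\log(1+|Y|)<\infty$, then $\cal G$ contains almost every $\alpha>1$ and every badly approximable $\alpha>1$. However, $\cal G$ is meagre and contains no rational number.
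\item[(iii)] If $\ex\log(1+|Y|)=\infty$, then $\cal G$ is empty.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:three}
Assume Condition $A$. Suppose that $\mu$ has atoms at $1$, $\alpha_1$ and $\alpha_2$, where for some $0<\kappa<1$
\begin{equation}\label{dioph}
\inf_{q\ge1}\,q^\kappa\max(\|q\alpha_1\|_\Z,\|q\alpha_2\|_\Z)>0,
\end{equation}
or that $\mu$ has a nonzero absolutely continuous part. Then Condition $T$ holds for every $f$. So (\ref{pinsker}) is finite and exact for every $f$ that satisfies Condition $F$.
\end{thm}

By the Borel--Cantelli lemma, almost every pair satisfies (\ref{dioph}) with $\kappa=2/3$.

\begin{rem}
The positive statements of Theorem \ref{thm:two} are proved by verifying Condition $T$. They do not use monotonicity, and they come with the exact constant. The exceptional null set in (ii) may depend on $f$. We do not claim that Condition $T$ is necessary.
\end{rem}

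\section{Two examples}

Let $f$ be the standard normal density, as in the simulation of Van Es. For unit widths $R(0)=1/4$. Now let the widths be uniform on $[1-\varepsilon,1+\varepsilon]$. Then $R(0)=1/c(0)$, which tends to $(\Phi(1)-\frac12)/2\approx0.171$ as $\varepsilon\to0$. If $Y$ has standard deviation $\sigma$, the two values are $1/4$ and $(\Phi(1/\sigma)-\frac12)/2$, and their ratio is unbounded in $\sigma$. So (\ref{vanes}) is optimal for constant widths, but an arbitrarily small observed variation of the widths can lower the optimum by a large factor. Here $n\to\infty$ is taken before $\varepsilon\to0$.

\bigskip

Next let $f$ be the Cauchy density. For widths $1$ and $\sqrt2$ the sequence $n^{4/7}{\cal R}_n$ has a finite limit. For either width alone it tends to infinity. By the proof of Theorem \ref{thm:two} it also tends to infinity for widths $1$ and $1.414$, and it is unbounded for a dense set of irrational ratios.

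\section{Proofs}

For a function $K$ write $K_{y,h}(z)=h^{-1/2}K((z-y)/h)$, so that $\|K_{y,h}\|=\|K\|$. The Fourier transform of $K$ is $\widehat K$. The constant $C$ may change from line to line.

\subsection{Proof of Lemma \ref{lem:R}}

Expanding the squares gives ${\cal E}(\phi)=\sum_vc(v)\phi(v)(\phi-P\phi)(v)$. Let $S\subset I$ be finite with $x\in S$, and let $\phi_S(v)$ be the probability that the walk from $v$ is at $x$ before it is outside $S$. We have $\phi_S=P\phi_S$ on $S\setminus\{x\}$, so $\phi_S$ is $\cal E$-orthogonal to all functions supported there. Hence it minimizes $\cal E$ among the functions supported in $S$ with $\phi(x)=1$, and
$$
{\cal E}(\phi_S)=c(x)(1-P\phi_S(x)).
$$
The number $P\phi_S(x)$ is at most the probability $\theta$ of a return to $x$. By Fubini's theorem, for $m^j$-almost all $(b_1,\ldots,b_j)$ with sum zero, every $b_i$ is an atom of $m$. Let $\Gamma$ be the countable group generated by these atoms. It follows that $P\phi_S(x)\uparrow\theta$ as $S\uparrow(x+\Gamma)\cap I$. Since $1/R(x)=c(x)(1-\theta)$, this proves the first statement and the left inequality. Without atoms $\theta=0$.

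Let $v\in I$. By the Cauchy--Schwarz inequality on each side of $v$, the terms of ${\cal E}_a(\phi)$ with $s\in v+a\Z$ add up to at least
\begin{equation}\label{line}
\phi(v)^2\Big(\frac1{F(v)}+\frac1{1-F(v)}\Big)=\frac{\phi(v)^2}{F(v)(1-F(v))}.
\end{equation}
The choice $v=x$ gives the right inequality. If $\mu$ is degenerate at $a$, let $\phi=\min\{F/F(x),(1-F)/(1-F(x))\}$ on $x+a\Z$ and $\phi=0$ elsewhere. The functions $(\phi-\varepsilon)_+/(1-\varepsilon)$, with $\varepsilon\to0$, show that equality holds.

Finally let $I=\R$ and suppose that equality holds. Along a suitable minimizing sequence, ${\cal E}_a(\phi_i)\to1/(F(x)(1-F(x)))$ for $\mu$-almost all $a$. Suppose that this holds for two values $a<a'$. Since $x-a\notin x+a'\Z$, the bound (\ref{line}) for $a'$ gives $\phi_i(x-a)\to0$. But then
$$
\liminf{\cal E}_a(\phi_i)\ge\frac1{F(x)-F(x-a)}+\frac1{1-F(x)},
$$
which is a contradiction because $F(x-a)>0$. \hfill$\Box$

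\subsection{Proof of Theorem \ref{thm:point}}

Let $c^N$, $\pr^N$ and $\ex^N$ refer to the walk on $\R$ defined by the function $F(y)+y/N^2$. Put $\bar F=\min(F,1-F)$ and
$$
\sigma_N(y)=\Big(\frac1{c^N(y)}\sum_{j=0}^{N-1}\pr^N_y(W_j=y)\Big)^{1/2}+\big(a_1\ex^N_y\bar F(W_N)\big)^{1/2}.
$$
For ${\bf b}=(b_1,\ldots,b_j)$ write $\Sigma{\bf b}=b_1+\cdots+b_j$. The quantity
$$
\eta_N(h)=\max_{1\le j\le2N}m^j\{{\bf b}:0<|\Sigma{\bf b}|\le2h\}
$$
tends to zero as $h\to0$ for fixed $N$.

\begin{lem}\label{lem:var}
Let $K$ be bounded with support in $[-1,1]$. There are constants $C_N$, depending only on $N$, $K$ and $\mu$, with the following property. Let $h<a_0/2$ and $\max(\eta_N(h),h\sup f)\le\delta\le1$. Suppose that $H$ and $\tilde F$ differ from $F$ by at most $\delta$ within distance $(2N+2)a_1$ of $y$. Then $U=U_{H,N}[K_{y,h}]$ satisfies $|U|\le C_Nh^{-1/2}$ and
$$
(\var_{\tilde F}U)^{1/2}\le\|K\|\sigma_N(y)+C_N\sqrt\delta.
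$$
\end{lem}

\noindent{\bf Proof}

Put $k=K_{y,h}$. The increments of $G$ over a step lie between $a_0/N^2$ and $1+a_1$. This gives the bound on $|U|$. Let $p_j(z,{\bf b})$ be the density with respect to $m^j$ of the first $j$ steps of the $G$-walk from $z$. For $j\le2N$ and $|z-y|\le h$, the numbers $p_j(z,{\bf b})$ and $1/c_G(z+\Sigma{\bf b})$ are bounded by $C_N$. They change by at most $C_N\delta$ if we replace $H$ by $F$ and $z$ by $y$.

On the relevant interval the increments of $\tilde F$ are at most $1+C_N\delta$ times those of $G$. So the second moment of the first term of (\ref{Udef}) is at most $1+C_N\delta$ times
$$
\int\!\!\int\frac{(u(s)-u(s-a))^2}{G(s)-G(s-a)}\,ds\,\frac{\mu(da)}a
=\int c_Gu(u-P_Gu)=\sum_{j=0}^{N-1}(M_j-M_{N+j}),
$$
where
$$
M_j=\int kP_G^j(k/c_G)=\int\!\!\int\frac{k(z)k(z+\Sigma{\bf b})p_j(z,{\bf b})}{c_G(z+\Sigma{\bf b})}\,dz\,m^j(d{\bf b}).
$$
The integrand vanishes if $|\Sigma{\bf b}|>2h$, and the set $0<|\Sigma{\bf b}|\le2h$ contributes at most $C_N\delta$ in absolute value. Hence $M_j$ is within $C_N\delta$ of the nonnegative number $\|K\|^2\pr^N_y(W_j=y)/c^N(y)$. This gives the first term of $\sigma_N$.

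By the symmetry of $P_G$ we have $k_N=\int k_{\bf b}\,m^N(d{\bf b})$ almost everywhere, where $k_{\bf b}(z+\Sigma{\bf b})=k(z)p_N(z,{\bf b})$. Each $k_{\bf b}$ vanishes outside an interval of length $2h$. By Minkowski's inequality and (\ref{Vvar}), the standard deviation of $V_H[k_N]$ is at most
$$
\sqrt{a_1}\,\|K\|\,\ex^N_y\big(F(W_N)(1-F(W_N))\big)^{1/2}+C_N\sqrt\delta.
$$
Jensen's inequality gives the second term of $\sigma_N$. \hfill$\Box$

\begin{lem}\label{lem:limit}
For $y\in I$ we have $\limsup_N\sigma_N(y)^2\le R(y)$. On each compact subset of $I$ the functions $\sigma_N$ are uniformly bounded for large $N$.
\end{lem}

\noindent{\bf Proof}

Under $\pr^N_z$ the sequence $F(W_j)+W_j/N^2$ is a martingale. So $|\ex^N_zF(W_\zeta)-F(z)|\le a_1/N$ for stopping times $\zeta\le N$. It follows that $\ex^N_z\bar F(W_\zeta)\le\bar F(z)+a_1/N$, and that the probability of reaching $y$ from $z$ within $N$ steps is at most
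\begin{equation}\label{hit}
\min\Big\{\frac{F(z)+a_1/N}{F(y)},\frac{1-F(z)+a_1/N}{1-F(y)}\Big\}\le\frac{\bar F(z)+a_1/N}{\bar F(y)}.
\end{equation}
Let $\theta_N$ be the $\pr^N_y$-probability of a return to $y$ within $N$ steps. The sum in $\sigma_N(y)$ is at most $1/(1-\theta_N)$. After one step we have $|z-y|\ge a_0$. So the left hand side of (\ref{hit}) keeps $\theta_N$ away from one, uniformly on compact sets, for large $N$. Since $c^N\ge m(\R)/(1+a_1)$, this proves the second statement.

Fix $j$, and stop the walk at time $j$ or on leaving $I$, whichever is first. On $I$ we have $c^N\to c$, and the transition densities converge to those of $P$. By Scheff\'e's lemma the law of the stopped path converges in total variation. Let $\theta$ be the return probability to $y$ under $P$. The strong Markov property and the bounds above give
$$
\limsup_N\theta_N\le\theta+\frac{\ex_y\bar F(W_j)}{\bar F(y)},\qquad
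\limsup_N\ex^N_y\bar F(W_N)\le\ex_y\bar F(W_j).
$$
Now let $j\to\infty$ and recall that $F(W_j)$ tends to 0 or 1. \hfill$\Box$

\bigskip

We first prove the lower bounds of the theorem. For $D\in L^2$ with compact support in $I$, the Fisher information of one observation in the direction $D$ is
\begin{equation}\label{info}
{\cal I}(D)=\int\!\!\int\frac{(D(s)-D(s-a))^2}{F(s)-F(s-a)}\,ds\,\frac{\mu(da)}a=\int cD(D-PD)\le2\int cD^2.
\end{equation}
Up to the factors $h^{-3/2}$ and $h^{-1/2}$, the two expectations are $\int K_{x,h}\tilde F$ with $K=-w'$ and $K=w$. Let $\hat\vartheta$ be unbiased for this functional. If $D$ is smooth, then $F+\varepsilon D$ is a distribution function for small $\varepsilon$. The Cauchy--Schwarz inequality, applied to $\hat\vartheta$ and the likelihood ratio, gives
$$
\varepsilon^2\langle K_{x,h},D\rangle^2\le\var\hat\vartheta\,\big((1+\varepsilon^2{\cal I}(D))^n-1\big).
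$$
Hence $n\var\hat\vartheta\ge\langle K_{x,h},D\rangle^2/{\cal I}(D)$. Take $D=\sum_v\phi(v)t_{v,h}$, where $\phi(x)=1$ and $t\in C_c^\infty$. For small $h$ the numerator is $\langle K,t\rangle^2$. By dominated convergence in (\ref{info}), ${\cal I}(D)\to\|t\|^2{\cal E}(\phi)$. Letting $t\to K$ in $L^2$ and using Lemma \ref{lem:R} we get, uniformly in $n$ and $\hat\vartheta$,
\begin{equation}\label{CR}
n\var\hat\vartheta\ge R(x)\|K\|^2+o(1),\qquad h\to0.
\end{equation}

For the construction we compute an initial estimator from the first $\lceil\sqrt n\,\rceil$ observations. Let $\varepsilon=(\log n)^{-2}$. For $z\in\varepsilon\Z$ with $|z-x|\le1+\log n$, estimate $F(z)$ by the average of $V_H[\varepsilon^{-1}1_{[z,z+\varepsilon)}]$, with any fixed $H$. By Lemma \ref{lem:inv} and Chebyshev's inequality, all errors are $O(\varepsilon)$ with probability tending to one. Take running maxima, truncate to $[0,1]$ and extend to a step distribution function $\hat F_n$. With probability tending to one, $|\hat F_n-F|\le1/\log n$ within distance $\log n$ of $x$.

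Put $\delta=1/\log n+\sqrt h+\eta_N(h)$. Let $N\to\infty$ so slowly that $N=o(\log n)$, $\delta\to0$, $C_N^2\delta\to0$ and $C_N^2/(nh)\to0$. This choice does not involve $f$. Define $f_{nh}(x)$ and $F_{nh}(x)$ as the averages of $U_{\hat F_n,N}[k]$ over the remaining observations, with $k=(w_h)'(x-\cdot)$ and $k=w_h(x-\cdot)$.

Lemma \ref{lem:inv} gives the expectations. Condition on $\hat F_n$, on the event above. By Lemmas \ref{lem:var} and \ref{lem:limit}, and by (\ref{CR}) for one observation, the variance of $U_{\hat F_n,N}[K_{x,h}]$ tends to $R(x)\|K\|^2$. These summands are uniformly $o(\sqrt n)$, so Lindeberg's theorem applies. \hfill$\Box$

\subsection{Proof of the lower bound in Theorem \ref{thm:mise}}

We use the van Trees inequality, as Belitser and Levit (1995) do for ellipsoids. Our prior has to be correlated over long distances, according to the Green function of the walk. We therefore start with an approximate square root of that function.

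Call $B$ a {\em shift operator} if
$$
Bu(y)=\int\beta(y,\zeta)\,u(y+d(\zeta))\,\nu(d\zeta),
$$
where $\nu$ is a finite measure, $\beta$ and $d$ are bounded, and the functions $\beta(\cdot,\zeta)$ are uniformly equicontinuous. Such operators are bounded on $L^2$ and on $L^\infty$, and the class is closed under sums, products and adjoints. The commutator of $B$ with translation over $z$ tends to zero in $L^2$ operator norm as $z\to0$. By dominated convergence we have, for $K,t\in C_c^\infty$ and $h\to0$,
\begin{equation}\label{diag}
\langle K_{y,h},Bt_{y,h}\rangle\to\langle K,t\rangle\,[B](y),\quad\mbox{where}\quad [B](y)=\int_{\{d=0\}}\beta(y,\zeta)\nu(d\zeta).
\end{equation}

\begin{lem}\label{lem:root}
For every $\rho'<\rho$ there are a compact set $J\subset I$ and a shift operator $B$ such that $Bu$ and $B^*u$ vanish outside $J$ and ${\cal I}(Bu)\le\|u\|^2$ for all $u\in L^2$, and such that $\int[BB^*]>\rho'$.
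\end{lem}

\noindent{\bf Proof}

Let $0\le\chi\le1$ be continuous with compact support $J\subset I$. The shift operator $Q=\chi c^{1/2}Pc^{-1/2}\chi$ is self-adjoint, and by (\ref{info}) its norm is at most one. Let $p$ be a Taylor polynomial of odd degree of $(1-z)^{-1/2}$. Then $0\le p(z)\le(1-z)^{-1/2}$ on $[-1,1)$, since for negative $z$ the series alternates with decreasing terms. Put $B=c^{-1/2}\chi\,p(Q)$. With $v=p(Q)u$, formula (\ref{info}) and the spectral theorem give
$$
{\cal I}(Bu)=\|\chi v\|^2-\langle v,Qv\rangle\le\langle u,p(Q)^2(1-Q)u\rangle\le\|u\|^2.
$$
Write $p(z)^2=\sum q_jz^j$. All $q_j$ are nonnegative, and $q_j=1$ up to the degree of $p$. We have
$$
[BB^*](y)=\frac{\chi(y)^2}{c(y)}\sum_jq_j\,\ex_y\Big(1_{\{W_j=y\}}\prod_{i=1}^j\chi(W_{i-1})\chi(W_i)\Big).
$$
Let $\chi\uparrow1_I$, let the degree tend to infinity, and use Fatou's lemma. \hfill$\Box$

\bigskip

Fix such a $B$, with $\rho'>0$, and write $\gamma=[BB^*]$ and $\rho_B=\int\gamma$. Choose an even $s\in C_c^\infty$ with
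\begin{equation}\label{constraint}
\rho_B\|s'''\|^2<L^2.
\end{equation}
Let $h=n^{-1/7}$ and let $S_h$ be convolution with $s(\cdot/h)/h$. The commutators of $S_h$ with $B$ and $B^*$ tend to zero in norm.

Cover $J$ by finitely many adjacent intervals of length $h^2$. Let $e_j$ be $h^{-1}$ times their indicators, and let $\Pi$ be the orthogonal projection on the span of the $e_j$. Let the $\xi_j$ be i.i.d.\ with mean zero, variance one, and a smooth compactly supported density with Fisher information at most $1+\varepsilon$. Our prior is
$$
\tilde F=F+D,\qquad D=n^{-1/2}S_hB\xi,\qquad\xi=\sum\xi_je_j.
$$
The function $D$ is smooth, its support lies in a fixed compact subset of $I$, and
\begin{equation}\label{deriv}
D^{(i)}(y)=(-1)^ih^{3-i}\big\langle(s^{(i)})_{y,h},B\xi\big\rangle.
\end{equation}

We check that the prior concentrates on ${\cal S}_n$. Since $\sup|\xi|=O(1/h)$, we have $\sup|D'|=O(h^{3/2})$. So for large $n$, $\tilde f=f+D'$ is always a density with $|\tilde f-f|\le\delta_nf$. By (\ref{deriv}), (\ref{diag}) and bounded convergence,
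$$
\ex\|D'''\|^2\le\int\|B^*(s''')_{y,h}\|^2dy\to\rho_B\|s'''\|^2<L^2.
$$
A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by more than $z$ with probability at most $e^{-z^2/2}$, see Boucheron, Lugosi and Massart (2013), Theorem 6.10. The norm $\|D'''\|$ is a convex function of $(\xi_j)$ with Lipschitz constant $O(n^{-1/2}h^{-3})=O(h^{1/2})$. Hence $\tilde f\notin{\cal S}_n$ has probability at most $e^{-1/(Ch)}$. Projection on the closed convex set ${\cal S}_n$ does not increase the maximal risk of an estimator, and it makes the loss bounded. So ${\cal R}_n$ is at least the Bayes risk minus $o(h^4)$.

Fix $y$ with $\gamma(y)>0$ and a nonzero $t\in C_c^\infty$. Consider the direction $v=\Pi B^*t_{y,h}$ in the space of $\xi$. The derivative of $\tilde f(y)$ in this direction is $-h^2\langle(s')_{y,h},Bv\rangle$. The information of the sample in this direction is at most ${\cal I}(S_hBv)/(1-\delta_n)$, and that of the prior is at most $(1+\varepsilon)\|v\|^2$. The van Trees inequality, see Gill and Levit (1995), bounds the Bayes risk from below by the squared mean derivative divided by the sum of the mean information of the sample and the information of the prior. So every estimator satisfies
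\begin{equation}\label{vantrees}
h^{-4}\,\ex(\hat f_n(y)-\tilde f(y))^2\ge\frac{\langle(s')_{y,h},Bv\rangle^2}{{\cal I}(S_hBv)/(1-\delta_n)+(1+\varepsilon)\|v\|^2}.
\end{equation}
Translations over at most $h^2$ change $t_{y,h}$, and hence $B^*t_{y,h}$, by $o(1)$ in norm. Therefore $\|v-B^*t_{y,h}\|\to0$. By (\ref{diag}) the numerator tends to $\langle s',t\rangle^2\gamma(y)^2$, and $\|v\|^2\to\|t\|^2\gamma(y)$. Moving $S_h$ past $B$ and $B^*$, and using (\ref{info}) and Lemma \ref{lem:root}, we find
$$
{\cal I}(S_hBv)\le\|S_hv\|^2+o(1)=\|B^*(s*t)_{y,h}\|^2+o(1)\to\|s*t\|^2\gamma(y).
$$
Integrate (\ref{vantrees}) over $y$, apply Fatou's lemma, and let $\varepsilon\to0$. This gives
\begin{equation}\label{sbound}
\liminf n^{4/7}{\cal R}_n\ge\rho_B\sup_t\frac{\langle s',t\rangle^2}{\|s*t\|^2+\|t\|^2}
=\frac{\rho_B}{2\pi}\int\frac{\omega^2\,\widehat s(\omega)^2}{1+\widehat s(\omega)^2}\,d\omega.
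\end{equation}

The right hand side of (\ref{sbound}) and the left hand side of (\ref{constraint}) are continuous in the third order Sobolev norm of $s$. So we may take $\widehat s(\omega)^2=\min\{\Lambda,(\Omega^2/\omega^2-1)_+\}$, where $2\rho_B\Omega^7/(35\pi)=L^2$. This satisfies (\ref{constraint}). As $\Lambda\to\infty$ the bound tends to
$$
\frac{2\rho_B\Omega^3}{15\pi}=\frac73\,L^{6/7}\Big(\frac{2\rho_B}{35\pi}\Big)^{4/7}.
$$
Since $\rho'<\rho$ was arbitrary, (\ref{pinsker}) follows. \hfill$\Box$

\subsection{Proof of the upper bounds in Theorem \ref{thm:mise}}

In the tails we need a different inversion. We follow one width $a$ outward, as Van Es does. However, we damp the harmonic of frequency $l/a$ over a distance of order $\ell(l/a)$, and we recover the lost part from the other widths.

\begin{lem}\label{lem:tail}
Let $w\in C_c^\infty$ be even. For small $h$ there are statistics $U_y$ of one observation, depending only on $y,w,h,\mu$ and $\cal A$, with expectation $w_h*\tilde f(y)$ under every $\tilde f$, such that for all $M\ge0$
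$$
\limsup_{h\to0}\ \sup_{\tilde f}\ h^3\int_{|y|>M}\ex_{\tilde f}U_y^2\,dy\le C\,\tau(M-3a_1-1).
$$
The supremum is over all $\tilde f$ with $\pr_{\tilde f}(|Y|>t)\le2\pr_f(|Y|>t)$ for all $t$, and $C$ does not depend on $M$.
\end{lem}

\noindent{\bf Proof}

Replacing $X$ by $A-X$ replaces $Y$ by $-Y$, so it suffices to treat $y\ge0$. Let $k(z)=(w_h)'(-z)$ and write $\nabla_b\psi=\psi-\psi(\cdot+b)$. We shall construct functions $\psi(a,\cdot)$ with
\begin{equation}\label{div}
\int\nabla_a\psi(a,\cdot)\,\mu(da)=k.
\end{equation}

Fix $a\in{\cal A}$. Put $J_j=[(j-\frac12)a,(j+\frac12)a)$ and $e_l(z)=e^{2\pi ilz/a}$. For small $h$ the support of $k$ lies in $J_0$. Since $\int k=0$ we have
\begin{equation}\label{coef}
k=1_{J_0}\sum_{l\ne0}k_le_l,\qquad|k_l|\le\frac{C}{h(1+h|l|)}.
\end{equation}
Write $\ell_l=\ell(l/a)$ and define
$$
r_l=1-\frac1{4\ell_l}\in[1/2,1],\qquad\Lambda_l=\sum_{j\ge0}r_l^j1_{J_j},\qquad\gamma_l(b)=\frac{\ell_l}4\big(1-\overline{e_l(b)}\big),
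$$
with $\gamma_l=0$ if $\ell_l=\infty$. Then
$$
\int\gamma_l(b)(1-e_l(b))\mu(db)=1-r_l,\qquad\int|\gamma_l|^2d\mu\le1.
$$
Let $\Theta_{l,b}(z)=-\sum_{j\ge1}\nabla_b\Lambda_l(z-ja)$, so that $\nabla_a\Theta_{l,b}=\nabla_b\Lambda_l$. This sum telescopes. If $z\in J_i$ and $z+b\in J_{i+d}$, then
\begin{equation}\label{theta}
\Theta_{l,b}(z)=\sum_{j=0}^{d-1}\Lambda_l(z+ja),\qquad 0\le d\le1+a_1/a_0.
\end{equation}
We have the identities
\begin{align*}
1_{J_0}&=(1-r_l)\Lambda_l-r_l\nabla_a\big(\Lambda_l(\cdot-a)\big),\\
\nabla_b(e_l\Lambda_l)&=e_l\big((1-e_l(b))\Lambda_l+e_l(b)\nabla_a\Theta_{l,b}\big).
\end{align*}
Since $e_l$ has period $a$, they show that $k=\int(\nabla_b\psi_1^{a,b}+\nabla_a\psi_2^{a,b})\mu(db)$, where
$$
\psi_1^{a,b}=\sum_lk_le_l\gamma_l(b)\Lambda_l,\qquad
\psi_2^{a,b}=-\sum_lk_le_l\big(r_l\Lambda_l(\cdot-a)+\gamma_l(b)e_l(b)\Theta_{l,b}\big).
$$
These functions are real, because the terms $l$ and $-l$ are conjugate. Averaging over $a\in\cal A$ we obtain (\ref{div}) with
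$$
\psi(a',\cdot)=\frac1{\mu({\cal A})}\Big(\int_{\cal A}\psi_1^{a,a'}\mu(da)+1_{\cal A}(a')\int\psi_2^{a',b}\mu(db)\Big).
$$

In both series the factor multiplying $k_le_l(z)$ vanishes for $z<-2a_1$. By (\ref{theta}) its modulus is at most $C(1+|\gamma_l(b)|)r_l^{z_+/a}$. It is constant on each interval $J_i\cap(J_j-b)$, and these intervals do not depend on $l$. Parseval's identity over one period therefore bounds the squared $L^2$ norm on each of them. This proves convergence of the series and, with Jensen's inequality, gives for $t\ge-2a_1$
\begin{equation}\label{window}
\int\!\!\int_t^{t+1}\psi(a,z)^2dz\,\mu(da)\le C\int_{\cal A}\sum_l|k_l|^2e^{-t/(2a_1\ell_l)}\mu(da).
\end{equation}

Put $U_y=A\,\psi(A,X-y)$. Its expectation is
$$
\int\!\!\int\psi(a,s-y)\big((1-\tilde F(s-a))-(1-\tilde F(s))\big)ds\,\mu(da).
$$
This converges absolutely, since (\ref{window}) is bounded in $t$. Truncate the integral over $s$ from above and shift the variable in the first term. The boundary term vanishes in the limit, by (\ref{window}) and $\tilde F(\infty)=1$. By (\ref{div}) there remains $-\int k(s-y)(1-\tilde F(s))ds=w_h*\tilde f(y)$.

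Finally let $M'=M-3a_1-1$. By (\ref{window}),
\begin{align*}
\int_M^\infty\ex_{\tilde f}U_y^2\,dy&\le a_1^2\int\!\!\int\psi(a,z)^2\,\pr_{\tilde f}(Y>M+z-a_1)\,dz\,\mu(da)\\
&\le C\int_{\cal A}\sum_l|k_l|^2\int_0^\infty e^{-t/(2a_1\ell_l)}\pr_f(|Y|>M'+t)\,dt\,\mu(da)\\
&\le C\int_{\cal A}\sum_l|k_l|^2\,\ex_f\min\{(|Y|-M')_+,\ell_l\}\,\mu(da).
\end{align*}
Insert (\ref{coef}) and split the sum at $|l|=2^j/h$, $j\ge0$. The result is at most $Ch^{-3}$ times the supremum over $T\ge1/h$ of the averages that define $\tau(M')$. \hfill$\Box$

\bigskip

Assume Condition $T$. Since $\tau(M_1)\le M_2-M_1+\tau(M_2)$ for $M_1<M_2$, the function $\tau$ is finite everywhere. Let $w\in C_c^\infty$ be even with integral one, and put $b_w=\sup_\omega|1-\widehat w(\omega)|/\omega^2$. Then $\|w_h*\varphi-\varphi\|\le b_wh^2\|\varphi''\|$. The sample average of $U_y$, with $h=n^{-1/7}$, therefore proves the last statement of the theorem, by the lemma with $M=0$.

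For the exact constant fix $\varepsilon>0$, and choose $M$ so that the bound of Lemma \ref{lem:tail} is below $\varepsilon$. Choose a compact set $J\subset I\cap[-M,M]$ with
$$
2a_1\|w'\|^2\int_{[-M,M]\setminus J}F(1-F)<\varepsilon.
$$
Keep $U_y$ for $|y|>M$. With $k=(w_h)'(y-\cdot)$, redefine it as $U_{F,N}[k]$ for $y\in J$, and as $V_F[k]$ on the rest of $[-M,M]$. By (\ref{Vvar}), that last set contributes at most $\varepsilon+o(1)$ to $h^3\int\var_{\tilde f}U_y\,dy$, uniformly over ${\cal S}_n$.

By Lemma \ref{lem:limit} and Fatou's lemma we can fix $N$ such that $\|w'\|^2\int_J\sigma_N^2\le\|w'\|^2\int_JR+\varepsilon$. Lemma \ref{lem:var} applies after rescaling the support of $w$. It follows that the estimator
$$
\hat f_n(y)=f(y)-w_h*f(y)+\frac1n\sum_{i=1}^nU_y(A_i,X_i)
$$
has maximal risk over ${\cal S}_n$ at most
$$
b_w^2L^2h^4+\frac1{nh^3}\Big(\|w'\|^2\int_JR+3\varepsilon+o(1)\Big).
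$$
Since $\int_JR<\infty$ we get ${\cal R}_n=O(n^{-4/7})$, and (\ref{pinsker}) shows that $\rho<\infty$.

Let $\widehat w_0(\omega)=(1-\omega^2)_+$. Then $b_{w_0}=1$ and $\|w_0'\|^2=8/(105\pi)$. Multiply $w_0$ by dilates of a smooth even cutoff function and normalize. The transforms of these kernels converge to $\widehat w_0$ uniformly on $\R$, and with two derivatives on $[-\frac12,\frac12]$. So $b_w\to1$, and also $\|w'\|\to\|w_0'\|$. The minimum of
$$
L^2h^4+\frac{8\rho}{105\pi nh^3}
$$
is attained at $h^7=2\rho/(35\pi L^2n)$ and equals $\frac73L^2h^4$. This is $n^{-4/7}$ times the right hand side of (\ref{pinsker}). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:two}}

Part (i) follows from Theorem \ref{thm:mise}.

\medskip

\noindent{\em Sufficiency of the logarithmic moment.}
Take ${\cal A}=\{1\}$, and note that $\ell(l)\le C/\|l\alpha\|_\Z$. We use
\begin{equation}\label{layer}
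\ex\min\{(|Y|-M)_+,\ell(l)\}=\int_0^\infty\pr(|Y|>M+t)\,1_{\{\ell(l)>t\}}\,dt.
\end{equation}
Let $\alpha$ be irrational. By Dirichlet's theorem there is a reduced fraction $p/q$ with $q\le2T$ and $|q\alpha-p|\le1/(2T)$. Necessarily $q\to\infty$ as $T\to\infty$. For $l\le T$ we have $|l\alpha-lp/q|\le1/(2q)$.

If $q$ does not divide $l$, then $\|l\alpha\|_\Z\ge\frac12\|lp/q\|_\Z$. So $\ell(l)>t$ confines such $l$ to at most $Cq/t$ residues modulo $q$, each of which occurs at most $3T/q$ times. If $q$ divides $l$, then $\|l\alpha\|_\Z\ge\|q\alpha\|_\Z$, and there are at most $T/q$ such $l$. With $\Psi(u)=\ex\min(|Y|,u)$ we obtain
$$
\tau(M)\le\int_0^\infty\pr(|Y|>M+t)\min(1,C/t)\,dt+C\limsup_{q\to\infty}\frac{\Psi(1/\|q\alpha\|_\Z)}q.
$$
If $\ex\log(1+|Y|)<\infty$, then the integral tends to zero as $M\to\infty$. So Condition $T$ holds as soon as
\begin{equation}\label{arith}
\Psi(1/\|q\alpha\|_\Z)=o(q),\qquad q\to\infty.
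\end{equation}
Since $\Psi(u)=o(u)$, this is true for badly approximable $\alpha$. If $\alpha$ is uniformly distributed on a unit interval, then the variables $\Psi(1/\|q\alpha\|_\Z)$ are identically distributed, with mean
$$
2\int_0^{1/2}\Psi(1/u)du\le C\big(1+\ex\log(1+|Y|)\big)<\infty.
$$
By the Borel--Cantelli lemma, (\ref{arith}) holds for almost every $\alpha$.

\medskip

\noindent{\em Necessity of the moments.}
We use the cutset argument of Nash-Williams (1959). Suppose that $f$ is positive and nonincreasing on $[y_0,\infty)\subset I$. Consider the graph on $x+\Z+\alpha\Z$ with edges of lengths $1$ and $\alpha$. Let $n_j$ be the number of edges between the points at graph distances $j-1$ and $j$ from $x$. For irrational $\alpha$ the graph is $\Z^2$ and $n_j=8j-4$. For rational $\alpha$ the vertices form an arithmetic progression, and the graph distance from $x$ to $v$ is $|v-x|/\alpha+O(1)$. So then $n_j$ is bounded.

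These $n_j$ edges lie in $[x-j\alpha,x+j\alpha]$. If $x-j\alpha\ge y_0$, then each has resistance at least $f(x+j\alpha)$. For these $j$ put $d_j=f(x+j\alpha)/n_j$. Let $\phi$ be the function of the graph distance that starts at one and drops by $d_j/\sum_id_i$ at step $j$. Then ${\cal E}(\phi)\le1/\sum_jd_j$, so $R(x)\ge\sum_jd_j$ by Lemma \ref{lem:R}. Integration over $x$ gives
$$
\rho\ge\sum_{j=1}^\infty\frac{\pr(Y>y_0+2j\alpha)}{n_j}.
$$
The left tail is treated in the same way. Hence $\rho=\infty$ for rational $\alpha$ if $\ex|Y|=\infty$, and for all $\alpha$ if $\ex\log(1+|Y|)=\infty$. In both cases $n^{4/7}{\cal R}_n\to\infty$ by (\ref{pinsker}).

\medskip

\noindent{\em The set $\cal G$ in (ii) is meagre.}
Record an observation as $(1_{\{A=1\}},X)$. Changing $\alpha$ to $\alpha'$ changes its law by at most $|\alpha-\alpha'|$ in total variation, uniformly in $\tilde f$. After projection on ${\cal S}_n$ the loss is bounded. So for fixed $n$ the risk ${\cal R}_n$ is a continuous function of $\alpha$. The sets $\{\alpha>1:\sup_nn^{4/7}{\cal R}_n\le j\}$, $j=1,2,\ldots$, are therefore closed in $(1,\infty)$. They contain no rational numbers, so they are nowhere dense. Their union is $\cal G$. \hfill$\Box$

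\subsection{Proof of Theorem \ref{thm:three}}

In the first case take ${\cal A}=\{1\}$. If $\ell(l)>t$, then $\|l\alpha_1\|_\Z$ and $\|l\alpha_2\|_\Z$ are at most $C/t$. Zero is such an integer. By (\ref{dioph}), applied to differences, any two such integers are at least $t^{1/\kappa}/C$ apart. So at most $CTt^{-1/\kappa}$ of them lie in $[1,T]$. By (\ref{layer}),
$$
\tau(M)\le\pr(|Y|>M)\int_0^\infty\min(1,Ct^{-1/\kappa})\,dt\to0.
$$

In the second case $\ell(u)^{-2}$ is continuous and positive for $u>0$. By the Riemann--Lebesgue lemma it stays away from zero as $u\to\infty$. So $\ell$ is bounded on $[1/a_1,\infty)$, and $\tau(M)\le C\,\pr(|Y|>M)$ with ${\cal A}=[a_0,a_1]$. \hfill$\Box$

\end{document}
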